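# Bootstrapping k-means clustering: an elementary proof of consistency under Pollard's conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $b_n$ be the vector of optimal $k$-means centers for $n$ independent observations from a distribution on $\mathbb R^d$, and let $b_n^*$ be the corresponding vector for a bootstrap sample. Jhun (1990) showed that $n^{1/2}(b_n^*-b_n)$ has the normal limit which Pollard (1982) found for the sample centers. The assumptions are unique population centers, a finite second moment, a continuous density with a radial tail bound, and a nonsingular second derivative matrix. We give a self-contained proof under these assumptions, valid for almost every sample sequence. It linearizes the equations saying that each center is the mean of its cluster. One elementary bound on relative errors, applied to both the sample and the bootstrap sample, replaces the limit theory of empirical processes.

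## 1. Introduction

The $k$-means procedure summarizes a sample $X_1,\dots,X_n$ from a distribution $F$ on $\mathbb R^d$ by a vector $b_n$ of $k$ centers, chosen to minimize
$$\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|X_i-a_j\|^2$$
over $a=(a_1,\dots,a_k)$. Let $b$ be the population counterpart of $b_n$. Under conditions recalled in Section 2, Pollard (1981, 1982) proved that $b_n\to b$ and that $n^{1/2}(b_n-b)$ is asymptotically normal. Jhun (1990) showed that the bootstrap of Efron (1979) reproduces this limit.

Jhun's proof expands the bootstrap criterion to second order. It uses differentiability in quadratic mean, covering numbers for a class of remainder functions, and equicontinuity and central limit theorems for triangular arrays of empirical processes. General theories are also available. Arcones and Giné (1992) treat the bootstrap of M-estimators, and Wellner and Zhan (1996) and Cheng and Huang (2010) treat estimating equations. These theories rest on stochastic equicontinuity, which is usually verified by chaining inequalities or by Donsker theorems and their bootstrap version (Giné and Zinn (1990)).

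This paper shows that $k$-means needs less. When the centers move by $h$ near $b$, the points that change cluster form a few polyhedra of mass $O(\|h\|)$. To linearize the equations for the centers, it is therefore enough to know the masses and first moments of polyhedra up to a *relative* error $o(1)$ and an absolute error $o(n^{-1/2})$. That accuracy follows from one symmetrization and a union bound. The proof needs no chaining, functional limit theorem or preliminary rate of convergence. Apart from textbook probability, it quotes only the bound on the number of ways half-spaces can cut a finite set. Consistency and the second derivative are proved here, and Pollard's theorem follows along the way.

Several ingredients are borrowed. Linearization with remainder $o(\|h\|+n^{-1/2})$ goes back to Huber (1967), and the use of Skorokhod's representation for $k$-means to Cuesta and Matrán (1988). Our measure of relative error is a variant of those of Haussler (1992) and Pollard (1995). The symmetrization is the offset argument of Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016); Portier (2026) gives a related elementary argument. Passing from sets to unbounded functions by level sets and Hölder's inequality follows Cortes, Greenberg and Mohri (2013), who build on work of Vapnik. What is added here is the reduction of Jhun's theorem to such a bound, and a form of the bound (Proposition 2) that gives almost sure convergence with only two moments.

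Section 2 states and proves the theorems. Appendix 1 contains three deterministic lemmas, and Appendix 2 the bound on relative errors.

## 2. Consistency

Write $Q\phi=\int\phi\,dQ$. For $y\in\mathbb R^d$, let $[y]_j\in\mathbb R^{kd}$ have $y$ as its $j$th block and zeros elsewhere. The letter $c$ denotes constants which may change from line to line.

### 2.1 Asymptotic method

Let $A_j(a)$ be the set of points whose nearest center is $a_j$, with ties going to the smallest index. Put
$$\psi_a(x)=\min_j\|x-a_j\|^2,\qquad \Delta_a(x)=2\sum_j[a_j-x]_j\,1_{A_j(a)}(x).$$
If $Q$ has a finite second moment and $q$ minimizes $a\mapsto Q\psi_a$, then
$$Q\Delta_q=0. \tag{1}$$
Indeed, the quadratic $a\mapsto\sum_jQ(\|x-a_j\|^21_{A_j(q)})$ is at least $Q\psi_a$, with equality at $q$. So it too is minimized at $q$, and its gradient there is $Q\Delta_q$.

The conditions are as follows.

(i) The minimizer $b$ of $F\psi_a$ is unique up to relabelling.

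(ii) $F\|x\|^2<\infty$.

(iii) $F$ has a continuous Lebesgue density $f$.

(iv) $f(x)\le g(\|x\|)$ for all $x$, where $\int_0^\infty r^dg(r)\,dr<\infty$.

(v) The matrix $\Gamma$ in (2) below is nonsingular.

By (i) the centers $b_j$ are distinct, since a repeated center could be moved anywhere without increasing $F\psi_b$. For $i\ne j$, let $S_{ij}$ be the possibly empty face of points having both $b_i$ and $b_j$ as nearest centers. Let $\sigma$ be $(d-1)$-dimensional Lebesgue measure, or counting measure if $d=1$. Set
$$r_{ij}=\|b_i-b_j\|,\qquad v_{ij}(x)=[x-b_j]_j-[x-b_i]_i,$$
$$\Gamma=2\operatorname{diag}\big(F(A_j(b))I_d\big)_{j\le k}-2\sum_{i<j}\frac1{r_{ij}}\int_{S_{ij}}v_{ij}v_{ij}^{\mathsf T}f\,d\sigma,\qquad V=F(\Delta_b\Delta_b^{\mathsf T}). \tag{2}$$
Lemma 2 shows that the integrals are finite. The matrix $\Gamma$ is the second derivative of $F\psi_a$ at $b$ (see the remark after Lemma 3). The matrix $V$ is block diagonal, with $j$th block $4\int_{A_j(b)}(x-b_j)(x-b_j)^{\mathsf T}dF$.

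Let $F_n$ be the empirical distribution of independent observations $X_1,\dots,X_n$ from $F$. Let $b_n$ be any measurable minimizer of $F_n\psi_a$. Throughout, minimizers are labelled so as to be closest to $b$.

**Theorem 1 (Pollard (1982)).** *Under (i)–(v), $n^{1/2}(b_n-b)$ converges weakly to $N(0,\Gamma^{-1}V\Gamma^{-1})$.*

This is proved together with Theorem 2.

### 2.2 Bootstrap procedure

Given the data, draw $n$ independent points from $F_n$, and let $F_n^*$ be their empirical distribution. Let $b_n^*$ be any measurable minimizer of $F_n^*\psi_a$.

**Theorem 2 (Main result; Jhun (1990)).** *Under (i)–(v), for almost every sequence $X_1,X_2,\dots$, the conditional distribution of $n^{1/2}(b_n^*-b_n)$ converges weakly to $N(0,\Gamma^{-1}V\Gamma^{-1})$.*

Jhun states (v) as positive definiteness of the second derivative matrix evaluated at $b_n$. We use only the existence of $\Gamma^{-1}$, which the conclusion presupposes.

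The proof uses one notion of closeness. Let $\mathcal C$ be the class of intersections of at most $2k$ open or closed half-spaces, including $\emptyset$ and $\mathbb R^d$. Call $w$ a *weight* if it is the constant $1$, or the positive or negative part of a coordinate of $x$. There are $2d+1$ weights, and every affine function is a linear combination of them. Define the pseudometric
$$\rho_n(Q,Q')=\sup_\phi\left|\log\frac{Q\phi+n^{-1/2}}{Q'\phi+n^{-1/2}}\right|,$$
where $\phi$ ranges over the functions $w1_C$ with $w$ a weight and $C\in\mathcal C$.

Call a sequence or subsequence of distributions $Q_n$ *regular* if
$$\rho_n(Q_n,F)\to0\quad\text{and}\quad Q_n\|x\|^2\to F\|x\|^2.$$
The first condition implies that, uniformly in $w$ and $C$,
$$Q_n(w1_C)=F(w1_C)+o\big(F(w1_C)+n^{-1/2}\big). \tag{3}$$

**Proof of Theorems 1 and 2.** Fix a sample sequence for which the conclusions of Theorem A (Appendix 2) hold; almost every sequence qualifies. Thus $F_n$ is regular, $\max_{i\le n}\|X_i\|=o(n^{1/2})$, and $F_n^*$ satisfies the two conditions for regularity in conditional probability. Until the last paragraph, probabilities are conditional on this sequence.

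Every subsequence has a further subsequence along which $F_n^*$ is almost surely regular. Along it, $b_n\to b$ and $b_n^*\to b$ by Lemma 1, and so Lemma 3 gives
$$F_n^*(\Delta_{b_n^*}-\Delta_{b_n})=\Gamma(b_n^*-b_n)+o\big(\|b_n^*-b_n\|+n^{-1/2}\big).$$
Hence the same relation holds along the whole sequence with $o_p$ in place of $o$. Put $\theta_n=n^{1/2}(b_n^*-b_n)$ and $Z_n=-n^{1/2}F_n^*\Delta_{b_n}$. Since $F_n^*\Delta_{b_n^*}=0$ by (1),
$$Z_n=\Gamma\theta_n+o_p(1+\|\theta_n\|). \tag{4}$$

The vector $Z_n$ is a sum of $n$ independent terms, uniformly bounded by $o(1)$. They have mean zero, because $F_n\Delta_{b_n}=0$ by (1). The covariance of $Z_n$ is $F_n(\Delta_{b_n}\Delta_{b_n}^{\mathsf T})$, which tends to $V$ by Lemma 1. By Lindeberg's theorem, $Z_n$ converges weakly to $N(0,V)$. As $\Gamma$ is nonsingular, (4) gives first $\theta_n=O_p(1)$ and then $\theta_n=\Gamma^{-1}Z_n+o_p(1)$. This proves Theorem 2.

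For Theorem 1, apply Lemma 3 to $F_n,b_n,b$ in place of $F_n^*,b_n^*,b_n$. This gives (4) with $\theta_n=n^{1/2}(b_n-b)$ and $Z_n=-n^{1/2}F_n\Delta_b$. Since $F\Delta_b=0$, the ordinary central limit theorem finishes the proof. ∎

## 3. Appendix 1

The three lemmas of this section concern nonrandom sequences and assume (i)–(iv).

**Lemma 1.** *If $Q_n$ is regular and $q_n$ minimizes $Q_n\psi_a$, then $q_n\to b$ and $Q_n(\Delta_{q_n}\Delta_{q_n}^{\mathsf T})\to V$.*

**Proof.** By (3), $Q_n(H)\to F(H)$ for every half-space $H$, so $Q_n\to F$ weakly by the Cramér–Wold device. Skorokhod's representation gives random vectors $\xi_n\sim Q_n$ and $\xi\sim F$ with $\xi_n\to\xi$ almost surely. Since the second moments converge, the $\|\xi_n\|^2$ are uniformly integrable.

From any subsequence, extract one along which each center of $q_n$ either converges or escapes to infinity. Form $q$ from the limits, with arbitrary points in place of the escaping centers. Then $\liminf\psi_{q_n}(\xi_n)\ge\psi_q(\xi)$, so Fatou's lemma gives
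$$F\psi_q\le\liminf Q_n\psi_{q_n}\le\lim Q_n\psi_b=F\psi_b.$$
By (i), $q$ is a relabelling of $b$. Since the substitutes were arbitrary, no center escapes. The labelling convention now gives $q_n\to b$.

Almost surely $\xi$ has a unique nearest center in $b$, and then $\Delta_{q_n}(\xi_n)\to\Delta_b(\xi)$. Uniform integrability gives the second assertion. ∎

In the next two lemmas, $a$ and $a'$ are any two sequences tending to $b$, with the index $n$ suppressed. Put $h=a-a'$. For $i\ne j$, the points that pass from cluster $i$ to cluster $j$ form the set
$$C_{ij}=A_i(a')\cap A_j(a)\in\mathcal C.$$

**Lemma 2.** *If $\phi$ is continuous and $|\phi(x)|\le c(1+\|x\|)$, then $\int_{S_{ij}}|\phi|\,\|v_{ij}\|f\,d\sigma<\infty$ and*
$$F(\phi1_{C_{ij}})=\frac1{r_{ij}}\int_{S_{ij}}\phi\,(v_{ij}^{\mathsf T}h)_+\,f\,d\sigma+o(\|h\|).$$
*In particular, $F(\phi1_{C_{ij}})=O(\|h\|)$.*

**Proof.** The set $C_{ij}$ is empty when $h=0$. Passing to subsequences, we may assume that $h\ne0$ and $h/\|h\|\to u$. We show that
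$$\frac{F(\phi1_{C_{ij}})}{\|h\|}\to\frac1{r_{ij}}\int_{S_{ij}}\phi\,(v_{ij}^{\mathsf T}u)_+\,f\,d\sigma. \tag{5}$$
Let $G(x,a)=\frac12(\|x-a_j\|^2-\|x-a_i\|^2)$, which is affine in $x$ with gradient $a_i-a_j$. On $C_{ij}$,
$$G(x,a)\le0\le G(x,a'). \tag{6}$$

*Compactly supported $\phi$.* Let $H$ be the hyperplane bisecting $b_i$ and $b_j$, and let $\nu=(b_j-b_i)/r_{ij}$. Write $x=z+t\nu$ with $z\in H$. Then (6) reads
$$\tau(z,a)\le t\le\tau(z,a'),\qquad\text{where }\ \tau(z,a)=\frac{G(z,a)}{\nu^{\mathsf T}(a_j-a_i)}.$$
The function $\tau$ is smooth for $a$ near $b$, with $\tau(z,b)=0$ and $\nabla_a\tau(z,b)=-v_{ij}(z)/r_{ij}$. So both endpoints of this possibly empty interval tend to $0$. Its length divided by $\|h\|$ tends to $(v_{ij}(z)^{\mathsf T}u)_+/r_{ij}$, and is uniformly bounded for bounded $z$.

For $l\ne i,j$, the bisector of $b_i$ and $b_l$ differs from $H$, so $\sigma$-almost every $z\in H$ lies on none of these bisectors. Fix such a $z$. If $z\in S_{ij}$, only centers $i$ and $j$ compete near $z$, and eventually the interior of the interval lies in $C_{ij}$. If $z\notin S_{ij}$, a third center is strictly closer, and eventually the interval misses $C_{ij}$. Integrating first in $t$ and then in $z$, we obtain (5) from the continuity of $\phi f$ and bounded convergence.

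*General $\phi$.* By (6), on $C_{ij}$ we have
$$|G(x,a')|\le|G(x,a')-G(x,a)|\le c\|h\|(1+\|x\|).$$
Write $x=r\omega$ with $\|\omega\|=1$ and $r\ge1$. This inequality confines the component of $\omega$ along $a_i'-a_j'$ to an interval of length $c\|h\|$ whose midpoint is $O(1/r)$. For $r$ beyond a fixed $R_0$ and $h$ small, the interval lies in $[-\frac12,\frac12]$. The permitted directions $\omega$ then have surface measure at most $c\|h\|$, and there are none if $d=1$. Polar coordinates and (iv) give
$$\int_{C_{ij}\cap\{\|x\|>R\}}(1+\|x\|)\,dF\le c\|h\|\int_R^\infty r^dg(r)\,dr\qquad(R\ge R_0). \tag{7}$$

Together with the compactly supported case, (7) shows that $F((1+\|x\|)1_{C_{ij}})=O(\|h\|)$. Apply (5) to continuous compactly supported functions increasing to $1+\|x\|$. By monotone convergence,
$$\int_{S_{ij}}(1+\|x\|)(v_{ij}^{\mathsf T}u)_+f\,d\sigma<\infty.$$
Every unit vector $u$ arises from some $a,a'$, so the integrability assertion follows. By that assertion and (7), the contributions of $\{\|x\|>R\}$ to both sides of (5) are uniformly small for large $R$. Hence (5) holds for general $\phi$. Integrability also lets us replace $u$ by $h/\|h\|$ with error $o(1)$, which proves the lemma. ∎

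**Lemma 3.** *If $Q_n$ is regular, then*
$$Q_n(\Delta_a-\Delta_{a'})=\Gamma h+o(\|h\|+n^{-1/2}).$$

**Proof.** Checking on each set $A_i(a')\cap A_j(a)$ gives the identity
$$\tfrac12(\Delta_a-\Delta_{a'})=\sum_j[h_j]_j1_{A_j(a)}-\sum_{i\ne j}(v_{ij}+\delta_{ij})1_{C_{ij}},$$
where $\delta_{ij}=[a_i'-b_i]_i-[a_j'-b_j]_j\to0$. Integrate this against $Q_n$.

In the first sum, $Q_n(A_j(a))\to F(A_j(b))$ by (3) and dominated convergence. For the second, (3) and Lemma 2 give, for every weight $w$,
$$Q_n(w1_{C_{ij}})=F(w1_{C_{ij}})+o(\|h\|+n^{-1/2}),\qquad F(w1_{C_{ij}})=O(\|h\|).$$
So, within the stated error, we may drop $\delta_{ij}$ and replace $Q_n$ by $F$. Finally, $v_{ji}=-v_{ij}$ and $t_+-(-t)_+=t$, so Lemma 2 yields
$$F(v_{ij}1_{C_{ij}})+F(v_{ji}1_{C_{ji}})=\frac1{r_{ij}}\int_{S_{ij}}v_{ij}v_{ij}^{\mathsf T}h\,f\,d\sigma+o(\|h\|).$$
Summing over $i<j$ and comparing with (2) proves the lemma. ∎

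**Remark.** Near $b$, the gradient of $F\psi_a$ is $F\Delta_a$, by dominated convergence. For $Q_n=F$ the preceding proof has error $o(\|h\|)$. This identifies $\Gamma$ as the second derivative of $F\psi_a$ at $b$.

## 4. Appendix 2

This section proves the regularity of $F_n$ and $F_n^*$, using only (ii).

We quote one counting fact: half-spaces pick out at most $(m+1)^{d+1}$ subsets from any $m$ points of $\mathbb R^d$ (a weak form of the bound in Cover (1965)). Hence $\mathcal C$ picks out at most $(m+1)^{D-1}$ subsets, where $D=2k(d+1)+1$. The indicator of any half-space is a pointwise limit of indicators of half-spaces with rational coefficients. So the suprema below may be taken over a countable class and are measurable.

In both propositions, $\hat Q$ is the empirical distribution of $n$ independent points $\xi_1,\dots,\xi_n$ from an arbitrary distribution $Q$.

**Proposition 1.** *For $\varepsilon>0$ and a Borel set $B$, let*
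$$U(B)=n\sup_{A=B\cap C,\ C\in\mathcal C}\Big\{|\hat Q(A)-Q(A)|-\varepsilon\big(\hat Q(A)+Q(A)\big)\Big\}\ \ge0.$$
*Then $E\exp(2\varepsilon U(B)/D)\le1+2nQ(B)$. In particular,*
$$EU(B)+EU(B)^4\le c\,nQ(B), \tag{8}$$
*where $c$ depends only on $\varepsilon$ and $D$.*

**Proof.** By Jensen's inequality, the exponential moment does not decrease when $Q$ is replaced in $U(B)$ by the empirical distribution of an independent copy $\xi_1',\dots,\xi_n'$ of the sample. Exchanging $\xi_i$ and $\xi_i'$ at random shows that the resulting variable has the law of
$$T=\max_A\Big\{\Big|\sum_i\zeta_i(\alpha_i-\alpha_i')\Big|-\varepsilon\sum_i(\alpha_i+\alpha_i')\Big\}.$$
Here $\alpha_i=1_A(\xi_i)$, $\alpha_i'=1_A(\xi_i')$, and the $\zeta_i$ are independent fair signs.

Condition on the $2n$ points, and let $m$ of them lie in $B$, counted with multiplicity. Since $\cosh y\le\exp(y^2/2)$ and $(\alpha_i-\alpha_i')^2\le\alpha_i+\alpha_i'$, each fixed $A$ satisfies
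$$E_\zeta\exp\Big(2\varepsilon\Big|\sum_i\zeta_i(\alpha_i-\alpha_i')\Big|\Big)\le2\exp\Big(2\varepsilon^2\sum_i(\alpha_i+\alpha_i')\Big).$$
Summing over the subsets picked out gives $E_\zeta\exp(2\varepsilon T)\le2(m+1)^{D-1}\le(m+1)^D$ if $m\ge1$. If $m=0$, then $T=0$. In both cases Jensen's inequality yields $E_\zeta\exp(2\varepsilon T/D)\le m+1$. Now use $Em=2nQ(B)$. The bound (8) follows from $y+y^4/24\le e^y-1$ for $y\ge0$. ∎

Put $Y(x)=1+\|x\|$, so that every weight is at most $Y$.

**Proposition 2.** *If $QY<\infty$ and $\eta>0$, then*
$$P\{\rho_n(\hat Q,Q)>\eta\}\le c\,Q\Big[Y^2\min\Big(\frac Y{\sqrt n},\frac{\sqrt n}Y\Big)\Big],$$
*where $c$ depends only on $\eta$, $k$ and $d$.*

**Proof.** Take $\varepsilon=\tanh(\eta/2)$. For positive $p$ and $q$, the inequality $|\log(p/q)|>\eta$ is equivalent to $|p-q|>\varepsilon(p+q)$. So $\rho_n(\hat Q,Q)>\eta$ means that some $\phi=w1_C$ satisfies
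$$|\hat Q\phi-Q\phi|-\varepsilon(\hat Q\phi+Q\phi)>2\varepsilon n^{-1/2}.$$
Put $B_s=\{w>s\sqrt n\}$ and $U_s=U(B_s)$. Since $\phi=\sqrt n\int_0^\infty1_{B_s\cap C}\,ds$, the last display implies $\int_0^\infty U_s\,ds>2\varepsilon$.

Split this integral at $s=1$. Hölder's inequality, applied to $s^{1/2}U_s\cdot s^{-1/2}$, gives $(\int_0^1U_s\,ds)^4\le27\int_0^1s^2U_s^4\,ds$. For each weight $w$, Markov's inequality and (8) therefore give
$$\begin{aligned}
P\Big\{\int_0^\infty U_s\,ds>2\varepsilon\Big\}
&\le\frac{27}{\varepsilon^4}\int_0^1s^2\,EU_s^4\,ds+\frac1\varepsilon\int_1^\infty EU_s\,ds\\
&\le c\,n\int_0^\infty\min(s^2,1)\,Q\{Y>s\sqrt n\}\,ds.
\end{aligned}$$
Apply Fubini's theorem and $\int_0^t\min(s^2,1)\,ds\le\min(t^3,t)$, with $t=Y/\sqrt n$. Summing over the $2d+1$ weights completes the proof. ∎

**Theorem A.** *Assume (ii). For almost every sample sequence, $F_n$ is regular,*
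$$M_n:=n^{-1/2}\max_{i\le n}Y(X_i)\to0,$$
*and, in conditional probability, $\rho_n(F_n^*,F)\to0$ and $F_n^*\|x\|^2\to F\|x\|^2$.*

**Proof.** The strong law gives $F_n\|x\|^2\to F\|x\|^2$ almost surely. For each $\eta>0$ we have $\sum_nF\{Y^2>\eta n\}<\infty$, so $M_n\to0$ almost surely by the Borel–Cantelli lemma.

Fix $\kappa>1$ and put $n_l=\lceil\kappa^l\rceil$. By comparison with two geometric series, $\sum_l\min(y/\sqrt{n_l},\sqrt{n_l}/y)$ is bounded uniformly in $y>0$. Proposition 2 with $Q=F$ thus gives
$$\sum_lP\{\rho_{n_l}(F_{n_l},F)>\eta\}\le c\,FY^2<\infty.$$
So $\rho_{n_l}(F_{n_l},F)\to0$ almost surely.

The ratio in the definition of $\rho_n(F_n,F)$ equals
$$\frac{\sum_{i\le n}\phi(X_i)+\sqrt n}{nF\phi+\sqrt n}.$$
Its numerator and denominator both increase with $n$. Between $n_l$ and $n_{l+1}$, the denominator grows by a factor of at most $n_{l+1}/n_l$, which tends to $\kappa$. Hence $\limsup_n\rho_n(F_n,F)\le\log\kappa$ almost surely. Letting $\kappa\downarrow1$ along a sequence shows that $F_n$ is almost surely regular.

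Now fix a sample sequence with these properties. Proposition 2 with $Q=F_n$ bounds the conditional probability that $\rho_n(F_n^*,F_n)>\eta$ by $cM_nF_nY^2\to0$. The conditional mean of $F_n^*\|x\|^2$ is $F_n\|x\|^2$, and its conditional variance is at most $n^{-1}F_n\|x\|^4\le M_n^2F_n\|x\|^2\to0$. The triangle inequality and Chebyshev's inequality give the last two assertions. ∎
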